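# Tight Bounds on the Overhead of Copy-on-Steal in Parallel Cycle Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

The fine-grained parallel Johnson algorithm of Blanuša, Ienne, and Atasu enumerates the simple cycles of a directed graph using private sets of blocked vertices, which are copied whenever a task is stolen. It scales almost linearly in experiments, but its analysis gives no speedup guarantee for a finite number of threads. We determine its worst-case overhead under randomised work stealing, in a model where the threads are driven by independent Poisson clocks and do not contend for locks.

Our main result is a lower bound. On a strongly connected graph with $e$ edges, a search that one thread completes in time $O(e)$ takes time $\Omega(e^2)$ on $p$ threads, for every $p$ from $16$ to $2^{e^{\Omega(1)}}$. This holds even if copying is free, and for every unblocking rule that preserves Johnson's invariant. We then prove a matching upper bound: on every input, the expected time is $O(T_1/p+e^2)$, where $T_1$ is the sequential time on that input.

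Finally, if threads can be delayed arbitrarily, the worst-case additional work is $\Theta(e^p)$ for every fixed $p\ge2$. In that setting, the published work bound of $O(pce)$ for graphs with $c$ cycles fails with three threads.

## 1 Introduction

Simple cycles are enumerated to find circular transactions in financial networks, feedback loops in biological systems, and forbidden loops in circuits. The standard method is the Johnson algorithm [9], a backtracking search that *blocks* the vertices it has found unable to complete a cycle. Blanuša et al. [6, 7] parallelised this search by turning every recursive call into a task. Each thread has its own blocked set. A thread that steals a task copies the set of its victim and unblocks the vertices that may have become useful again. This mechanism is called *copy-on-steal*.

The resulting algorithm is the fastest in most of the experiments of [6]. Its analysis gives depth $O(e)$ with unlimited threads and work $O(n+e+\min\{pce,se\})$ with $p$ threads. Here $n$, $e$, $c$, and $s$ count the vertices, edges, simple cycles, and maximal simple paths. This work bound permits $p$ times the sequential worst case, so strong scalability is observed in [6] but not proved. We ask how far these guarantees can be improved.

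**Analysis challenges.** The usual analysis of work stealing distributes a fixed computation among the threads. With copy-on-steal, the computation depends on the schedule. A thief may repeat the search of its victim. When the victim finishes, it discards what it has learned, steals from the thief, and repeats the search once more. A lower bound must show that this process sustains itself without the help of an adversary. An upper bound must compare executions that explore different recursion trees.

**Contributions.** We work in the model of Section 3.2. Under *random timing*, each thread takes its steps at the ticks of its own Poisson clock. Under *arbitrary timing*, an adversary orders the steps. Victims are chosen uniformly at random in both cases, and lock contention is ignored.

*(i) A quadratic lower bound.* Under random timing, and for $16\le p\le 2^{e^{\Omega(1)}}$, a single search can be $\Omega(e)$ times slower on $p$ threads than on one (Theorem 1). The time is spent revisiting vertices, so free copying does not help. Neither does any other unblocking rule that preserves Johnson's invariant. If one loop spawns all the searches of the same graph in order, the fine-grained algorithm achieves only constant speedup, while the coarse-grained algorithm achieves speedup $\Omega(\min\{p,e\})$ (Theorem 2).

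*(ii) A matching upper bound.* Under random timing, the algorithm takes expected time $O(T_1/p+e^2)$ on every input and for every $p$, even if each copy costs $\Theta(e)$ (Theorem 3). Its speedup is therefore $\Omega(p)$ whenever $T_1\ge pe^2$.

*(iii) Tight bounds under arbitrary timing.* For fixed $p\ge2$, the work is $O(T_1+e^p)$, and it can be $\Omega(e^p)$ on a graph with $O(e)$ cycles (Theorem 4). With $\Theta(n)$ threads it can be exponential.

**Table 1.** Bounds proved in this paper. The lower bounds hold for a search with $T_1=O(e)$ and free copying. Those for random timing require $16\le p\le 2^{e^{\Omega(1)}}$.

| Timing | Measure | Upper bound | Lower bound |
|---|---|---|---|
| Random | Expected time | $O(T_1/p+e^2)$ | $\Omega(e^2)$ |
| Random | Expected work | $O(T_1+pe^2)$ | $\Omega(pe^2)$ |
| Arbitrary, fixed $p\ge2$ | Work, excluding failed steal attempts | $O(T_1+e^p)$ | $\Omega(e^p)$ |

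**Paper structure.** Section 2 reviews earlier work, and Section 3 specifies the algorithm and the model. Sections 4, 5, and 6 prove contributions (i), (ii), and (iii). Section 7 concludes.

## 2 Related work

**Cycle enumeration.** The algorithms of Johnson [9] and of Read and Tarjan [12] take linear time per cycle. Blanuša et al. [6, 7] gave fine-grained parallel versions of both, and theirs is the only analysis of copy-on-steal that we know. Their example of redundant work has $p$ threads explore a fruitless region once each, and it needs exponentially many threads to reach exponential work. In our example, each thread explores such a region $\Omega(e)$ times. The graph itself is a variant of Tarjan's chain with few cycles and exponentially many paths [13]. Bauernöppel and Sack [4, 5] recently gave counterexamples and lower bounds for hop-constrained variants of the Johnson algorithm. Their results concern sequential executions.

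**Work stealing.** For a fixed fully strict computation of depth $T_\infty$, randomised work stealing takes expected time $T_1/p+O(T_\infty)$ [8]. Our upper bound adapts the potential function of Arora, Blumofe, and Plaxton [3]. It also follows the plan by which Acar, Blelloch, and Blumofe [1] bound cache misses: show that a steal costs at most the size of the lost state, and then count the steals. Leiserson, Schardl, and Suksompong [11] determined the maximum number of steals in a fixed tree, and the binomial recurrence of Section 6 is theirs. Random timing is the continuous-time form of the uniform stochastic scheduler studied by Alistarh, Censor-Hillel, and Shavit [2].

**Anomalies in parallel search.** Lai and Sahni [10] showed that additional processors can slow down branch-and-bound, because they change the order in which a solution is approached. Our slowdown occurs in an exhaustive search of a region that contains no solution.

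## 3 Background

### 3.1 Preliminaries

Graphs are directed and have no loops, parallel edges, or isolated vertices, so $n=O(e)$. The vertices are ordered. The *search* from a starting edge $v_0\to v_1$ reports the cycles that begin with this edge and have $v_0$ as their smallest vertex. It ignores all smaller vertices.

A *task* of the search is a simple path that begins with the starting edge. Its *children* extend it by one vertex. We often name a task by its last vertex. A task is *live* if it can be completed to a simple cycle, and *dead* otherwise.

Each thread stores a path $\Pi$, a blocked set $\mathit{Blk}$, and a set $\mathit{Blist}[x]$ for each vertex $x$. A search begins with $\Pi=(v_0)$, $\mathit{Blk}=\{v_0\}$, and empty lists. *Recursive unblocking* of $x$ removes $x$ from $\mathit{Blk}$, empties $\mathit{Blist}[x]$, and recurses on the blocked vertices that were in this list.

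### 3.2 Task-level parallelism

Each thread has a deque of tasks and may *hold* one further task, which cannot be stolen. It repeatedly performs the first applicable operation below.

1. **Start or discard.** If the thread holds a task, it takes that task. Otherwise, it takes the youngest task of its deque, provided this task is a child of $\Pi$. Let $u$ be the last vertex of the task.
   - If $u$ is blocked, the task is discarded.
   - Otherwise, the thread *visits* $u$. It appends $u$ to $\Pi$, blocks $u$, and reports a cycle if $u\to v_0$ is an edge. It then spawns a child for each unblocked out-neighbour, in adjacency order. It holds the last child and pushes the others onto its deque.
2. **Finish.** If the deque is nonempty, the thread removes the last vertex $u$ from $\Pi$. If it has reported a cycle since starting $u$, it recursively unblocks $u$. Otherwise, it adds $u$ to $\mathit{Blist}[x]$ for every out-neighbour $x$.
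3. **Attempt to steal.** The thread picks one of the other $p-1$ threads uniformly at random. If that thread's deque is nonempty, the thief removes its oldest task and holds it. The thief copies the victim's data structures. It then removes vertices from the end of $\Pi$, recursively unblocking each one, until $\Pi$ is the parent of the stolen task.

These are Algorithms 1 and 2 of [6] under a standard work-stealing scheduler [3, 8], with two conventions made explicit. First, a task is tested for blocking when it is taken, so that one thread executes exactly the Johnson algorithm. Second, a thread that would only wait for stolen children goes stealing instead. The returns that it omits would change data that no later task reads.

Initially, one thread holds one task. For a single search, this is the starting edge. For the *complete algorithm*, it is a loop task whose children are the edges that start a cycle, in order of their source vertices. Each such child begins with newly initialised data structures. We do not charge for finding these edges or for initialisation. The execution ends when no task remains.

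A *run* is the activity of a thread from the moment it steals a task, or receives the initial task, until it has no task left. A thread is *busy* during a run and *idle* otherwise. A run is *robbed* when one of its tasks is stolen.

**Costs.** An operation that handles $k$ edges or list entries takes $\max\{1,\lceil k/3\rceil\}$ *steps* and takes effect in the first of them. An attempt takes one step. After a successful attempt, the thief spends $O(e)$ further steps on copying and unblocking, and the victim is not delayed. We say that *copying is free* if there are no such further steps. The *work* is the total number of steps, and $T_1$ is the work of the execution with one thread.

**Timing.** Under *random timing*, the threads take their steps at the ticks of independent Poisson clocks of rate one. Each step is thus taken by a uniformly random thread, and the expected time is the expected work divided by $p$. Under *arbitrary timing*, an adversary who sees the execution chooses the thread that takes each step.

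### 3.3 Blocked vertices

A blocked set is *closed* if it contains $\Pi$ and every blocked vertex outside $\Pi$ has only blocked out-neighbours, none of which is $v_0$. This is the invariant behind Johnson's analysis [9]. We verify that it survives steals.

**Lemma 1.** *The following hold for the data structures of every busy thread.*

*(a) While $v$ is on $\Pi$, both $v$ and all vertices that were blocked when $v$ was visited remain blocked.*

*(b) $\mathit{Blk}$ is closed.*

*(c) Recursive unblocking of a vertex $x$ just removed from $\Pi$ unblocks exactly those blocked vertices that reach $x$ by a path avoiding $\Pi$.*

*Proof.* Follow the data structures through the copies that produced them. An unblocked vertex always has an empty list, and $u\in\mathit{Blist}[x]$ only if $u\to x$ is an edge. We prove these facts together with the lemma, by induction on the operations. We also prove that every blocked vertex outside $\Pi$ belongs to the lists of all its out-neighbours.

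For (a), let $Z$ be the blocked set just after $v$ is visited. The lists of vertices outside $Z$ are then empty. While $v$ is on $\Pi$ and $Z$ is blocked, only vertices outside $Z$ are visited, removed from $\Pi$, or added to lists. Hence every recursive unblocking begins outside $Z$ and stays outside $Z$.

For (b), suppose that a thread finishes $u$ without having reported a cycle. Its deque contains a task older than the children of $u$, so no descendant of $u$ has been stolen. No vertex has been unblocked since $u$ was started. Thus every out-neighbour of $u$ is blocked, none is $v_0$, and $u$ now enters their lists. A visit clearly preserves closure. So does an unblocking, because every blocked vertex outside $\Pi$ with an edge to a newly unblocked vertex is in the list of that vertex.

For (c), consider a path from a blocked vertex to $x$ that avoids $\Pi$. By closure, all its vertices are blocked, and each is in the list of its successor. They are therefore all unblocked. Conversely, the recursion follows edges backwards and, by (a), never reaches $\Pi$. ∎

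By (b), a live task is never pruned. Every live task is thus started exactly once, and a finish triggers recursive unblocking exactly when the finished task is live.

Our lower bounds allow other ways of forming the thief's blocked set. An unblocking rule is *admissible* if it produces a closed subset of the victim's blocked set that excludes the vertices removed from $\Pi$. Both rules considered in [6], recursive and complete unblocking, are admissible.

## 4 Lower bounds under random timing

We first describe the graph and the runs that occur on it. We then show that these runs keep creating one another for quadratic time.

### 4.1 The construction

The graph $G_h$ has the vertices $v_0<y_0<b_0<y_1<\dots<b_{h-1}<y_h$. It has the edges $v_0\to y_0$ and $y_0\to v_0$ and, for $0\le i<h$, the edges
$$y_i\to y_{i+1},\qquad y_i\to b_i,\qquad b_i\to y_{i+1},\qquad y_{i+1}\to y_i .$$
In the adjacency list of $y_i$, the vertex $b_i$ comes last.

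This graph is planar and strongly connected, and it has $e=4h+2$ edges and $c=2h+1$ simple cycles. Its out-degrees are at most three. The search from $v_0\to y_0$ reports one cycle in its first step, and all its other tasks are dead.

Let $H_d$ consist of all $y_i$ and $b_i$ with $i\ge d$. This set induces a strongly connected subgraph. A run is *fresh of level $d$* if it begins with the task $y_d$ and with no vertex of $H_d$ blocked. Its *age* is the number of steps its thread has taken since the run began. Put
$$N(d)=5(h-d)+1 .$$

**Lemma 2.** *Assume free copying and an admissible rule. Consider a fresh run of level $d$ that has been robbed $r$ times.*

*(a) Its first $2(h-d)+1$ steps visit $y_d,b_d,y_{d+1},\dots,y_h$. The visit to $y_i$, for $i<h$, pushes the task $y_{i+1}$ onto its deque.*

*(b) If its deque is nonempty, its oldest task is $y_{d+r+1}$. Stealing this task creates either a fresh run or a run that ends after one step. The new run is fresh if the victim's age is at most $N(d)-3r-3$.*

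*(c) If it is not robbed again, it ends at an age between $N(d)-3r$ and $N(d)$.*

*Proof.* The visit to $y_i$ pushes $y_{i+1}$ and holds $b_i$. The visit to $b_i$ holds its only child. Held tasks cannot be stolen, which proves (a).

Next, for $j=h,h-1,\dots$, the thread finishes $y_j$, finishes $b_{j-1}$, and discards the task $y_j$, until its deque is empty. It discards $y_j$ in step $N(d)-3(j-d-1)$. Thieves remove the tasks $y_{d+1},y_{d+2},\dots$ in this order. This gives (c) and the first claim of (b).

Let $j=d+r+1$. The path of a thief that steals $y_j$ is disjoint from $H_j$. Since $H_j$ is strongly connected, the thief's closed blocked set contains all of $H_j$ or none of it. In the first case the task is discarded, and in the second the run is fresh. The victim finishes $y_j$ in step $N(d)-3r-2$. Before that step, $y_j$ is either unblocked or on the part of $\Pi$ that the thief removes, so the second case applies. ∎

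### 4.2 Theoretical analysis

A thief that obtains a fresh run repeats almost the entire search. The process can stop in two ways: the levels may approach $h$, or all runs may end at nearly the same moment, leaving nothing to steal. We show that the levels grow by only $O(1)$ per $h$ units of time. We also show that the fluctuations of the clocks, which have order $\sqrt h$, keep the ends of the runs apart.

**Theorem 1.** *Assume random timing, free copying, and any admissible rule, and let $16\le p\le 2^{h^{1/25}}$. The search of $G_h$ from $v_0\to y_0$ has $T_1=5h+1$. With probability $1-o(1)$ as $h\to\infty$, its execution on $p$ threads takes time at least $h^2/100$ and makes $\Omega(ph^2)$ visits.*

*Proof.* The initial run is fresh of level $0$, so $T_1=N(0)$. Let $h$ be large, and put
$$\ell=\lceil h^{1/20}\rceil,\qquad w=\ell^3 .$$
Since $\log p=o(\ell)$, a union of $\mathrm{poly}(h,p)$ events of probability $\exp(-\Omega(\ell))$ has probability $o(1)$. We exclude such events as they arise. For convenience, idle threads keep making attempts after the execution has ended. By Chernoff bounds, we may assume the following.

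- **(A)** In every subinterval of $[0,h^2]$ of length $L\ge\ell/2$, every thread takes between $L/2$ and $2L$ steps.
- **(B)** Among any $p\ell^2$ consecutive attempts up to time $h^2$, no thread is chosen as the victim more than $3\ell^2$ times.

The choices of victims are independent of the clocks, so conditioning on (A) does not affect them.

Give each run a *counter*, which is $0$ for the initial run. A steal increments the counter of the robbed run and gives the same new value to the thief's run. By Lemma 2(b), the level of a run is at most its counter.

Call a thread *steady* if it is in a fresh run of some level $d$ whose age lies in $[w,N(d)-w]$. Let $\tau$ be the minimum of $h^2/100$ and the first time at which one of the following failures occurs.

- **(F1)** A counter exceeds $h/2$.
- **(F2)** A run has been robbed more than $w/4$ times.
- **(F3)** The time is at least $3w$, and fewer than $p/2$ threads are steady.

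Lemma 2 has two consequences before time $\tau$. First, a steady thread has pushed at least $w/2$ tasks and lost at most $w/4$. Its deque is therefore nonempty, and stealing from it creates a fresh run. Second, a completed fresh run has between $2h$ and $5h+1$ steps. By (A), it lasts between $h$ and $11h$ units of time.

We show that no failure occurs at $\tau$. Steps 1 to 5 concern the execution up to and including that time.

*Step 1: all threads are busy by time $\ell^2/10$.* Until time $h/2$, every run is in the phase described by Lemma 2(a). No run ends, and every steal creates a fresh run.

Consider an interval of length $\ell$ that begins with $k<p$ busy threads. Each of them pushes a task during the first half of the interval. During the second half, as long as the interval has seen fewer than $k/2$ steals, at least $k/2$ deques are nonempty. Each attempt then succeeds with probability at least $k/(2p)$.

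Suppose that the whole interval sees fewer than $k/2$ steals and that some thread remains idle.

- If $k\le p/2$, at least $p/4$ threads remain idle, and they make at least $p\ell/16$ attempts in the second half. The probability that these yield fewer than $k/2$ steals is $\exp(-\Omega(\ell))$.
- If $k>p/2$, a thread that remains idle fails $\ell/4$ attempts, each with success probability at least $1/4$. This also has probability $\exp(-\Omega(\ell))$.

Hence each interval multiplies the number of busy threads by at least $3/2$ or raises it to $p$. This takes time $O(\ell\log p)=o(\ell^2)$ in total. Consequently, at most $p\ell^2/5$ attempts precede time $3w$, and by that time the first run of every thread has reached age $w$.

*Step 2: there are few attempts.* From time $3w$ onwards, each attempt picks a steady victim with probability at least $1/2$. We may therefore assume that each *gap*, from the end of a fresh run to the next fresh run of the same thread, contains at most $\ell$ attempts. By Lemma 2(b), a gap then has at most $2\ell$ steps.

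Each thread begins at most $h/100+1$ fresh runs. On the other hand, $ph/40$ attempts after time $3w$ would create more than $p(h/100+1)$ fresh runs, except with probability $\exp(-\Omega(ph))$. Including those of Step 1, there are thus at most $ph/30$ attempts.

*Step 3: (F1) does not occur.* Let $\Psi$ be the sum of $2^\lambda$ over the counters $\lambda$ of all runs created so far, including those that have ended. Initially $\Psi=1$. Robbing a run with counter $\lambda$ increases $\Psi$ by $3\cdot2^\lambda$. Each attempt therefore increases $\Psi$ by at most $3\Psi/(p-1)$ in expectation. After $\lfloor ph/30\rfloor$ attempts,
$$\mathbb E[\Psi]\le\exp\!\Big(\frac{3}{p-1}\cdot\frac{ph}{30}\Big)\le\exp(h/9).$$
The sum $\Psi$ never decreases, and (F1) requires $\Psi>2^{h/2}$. By Markov's inequality, this has probability $\exp(-\Omega(h))$.

*Step 4: (F2) does not occur.* A run lasts at most $11h$ units of time, and consecutive gaps of a thread are at least $h$ apart. The run thus overlaps at most $12$ gaps of each thread. At most $12p\ell+p\ell^2/5\le p\ell^2$ attempts are made during it. By (B), it is robbed at most $3\ell^2\le w/4$ times.

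*Step 5: (F3) does not occur.* The *due time* of a fresh run of level $d$ is the time at which its thread takes the $N(d)$-th step since the run began, whether or not the run has ended by then.

Suppose that a thread is not steady at time $t\ge3w$. Consider its last fresh run that has reached age $w$, and let $d$ be its level. More than $N(d)-w$ steps have passed since that run began. Fewer than $N(d)+2\ell+w$ have passed, because otherwise the next fresh run would have reached age $w$. By (A), the due time lies in
$$I_k=[k-6w,\;k+6w],\qquad k=\lfloor t\rfloor .$$
Since $N(d)\ge5h/2$, the run began before time $k-h$. It was still in progress then, because more than $w$ steps separate $k-h$ from its due time.

Thus (F3) implies the following event $E_k$ for some integer $k\in[h,h^2]$: at time $k-h$, more than $p/2$ threads are in fresh runs with due times in $I_k$.

We bound $\Pr[E_k]$ without assuming (A) or (B). Condition on the execution up to time $k-h$. This fixes, for each thread in a fresh run, the number $M$ of steps left until its due time. The future clocks are independent. The time until the $M$-th tick has density $\Pr[\mathrm{Poisson}(x)=M-1]$ at $x$, which is $O(x^{-1/2})$ uniformly in $M$. Each due time therefore falls in $I_k$ with probability $O(w/\sqrt h)=O(h^{-0.35})$, independently of the others. As $p\ge16$,
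$$\Pr[E_k]\le 2^p\big(O(h^{-0.35})\big)^{p/2}=O(h^{-2.8}).$$
A union bound over $k$ excludes (F3).

We conclude that $\tau=h^2/100$ with probability $1-o(1)$, and that the execution is still in progress at that time. A fresh run and the following gap last at most $12h$ together. Every thread has thus completed $\Omega(h)$ fresh runs, each with more than $h$ visits. ∎

The effect persists when all searches are executed together. We compare with the coarse-grained algorithm, which assigns whole searches to threads and never splits them.

**Theorem 2.** *Under the assumptions of Theorem 1, the complete algorithm on $G_h$, with the loop task of Section 3.2, has $T_1=\Theta(h^2)$. With probability $1-o(1)$, it takes time at least $h^2/100$ and makes $\Omega(pce)$ visits. The coarse-grained algorithm takes expected time $O(h^2/p+h)$.*

*Proof.* The starting edges are $v_0\to y_0$, followed by $y_d\to y_{d+1}$ and $y_d\to b_d$ for $d=0,\dots,h-1$. A search from either of the last two edges behaves as a fresh run of level $d+1$. The edge to $b_d$ adds one preliminary step, which we count as part of the preceding gap. Summing over $d$ gives $T_1=\Theta(h^2)$. Distributing these $2h+1$ searches of $O(h)$ steps evenly gives the coarse-grained bound.

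For the lower bound, repeat the proof of Theorem 1. Regard the thread that executes the loop as steady from its first step, and exempt its run from (F2). To justify this, we check that its oldest task is a starting edge until $\tau$.

By (F1), thieves take at most $h/2$ starting edges. The thread itself takes them from the other end, with levels $h,h,h-1,h-1,\dots$. Its first $K$ searches need at least $5K^2/4-O(K)$ steps. It takes at most $h^2/50$ steps, so it removes fewer than $h/2$ starting edges. Some starting edges therefore remain.

The $r$-th stolen starting edge has level at most $r$, so the counters still bound the levels. Steps 1 to 5 now apply as before. Each of the other $p-1$ threads makes $\Omega(h^2)=\Omega(ce)$ visits. ∎

If copying is charged, a simpler graph gives quadratic time for every $p\ge2$.

**Proposition 1.** *Assume random timing and $p\ge2$. Suppose that each copy takes at least as many steps as the copied path has vertices. Then some search with $T_1=O(e)$ takes expected time $\Omega(e^2)$.*

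*Proof.* Take a cycle $v_0\to x_1\to\dots\to x_h\to v_0$. For $i<h$, add a vertex $z_i$ with edges to and from $x_i$, and place it last in the adjacency list of $x_i$. The search from $v_0\to x_1$ has $T_1=O(h)$.

When a thread visits $x_i$, it pushes $x_{i+1}$, and every other thread has at most one step of work left. In the next unit of time, the first thread takes no step with probability $\exp(-1)$. Independently, each other thread takes at least two steps, with the first thread as the random choice for its second step, with probability at least $1/(4(p-1))$. Hence $x_{i+1}$ is stolen with probability $\Omega(1)$. The steal delays its visit by at least $i$ in expectation. Summing over $i$ gives $\Omega(h^2)$. ∎

### 4.3 Summary

Copy-on-steal has two separate sources of quadratic time. The first is the cost of copying, which cheaper snapshots could remove. The second is the loss of pruning information, which remains under free copying and under every admissible rule. Neither result contradicts the depth bound of [6], which concerns unlimited threads. They show that this bound does not predict the time on $p$ threads.

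## 5 A matching upper bound

In this section, thieves use recursive unblocking and a copy may take $O(e)$ steps. We first bound the extra work of one run and then bound the effect of all runs.

### 5.1 The cost of a steal

**Lemma 3.** *Under any timing, the steps other than failed attempts can be divided into $O(T_1)$ steps in total and $O(e)$ further steps in each run.*

*Proof.* Give a visit to $u$ the weight $1+\deg^+(u)$. This weight pays, up to a constant factor, for starting and finishing $u$, for discarding its children, and for later deleting the list entries it creates. A run also pays for one copy and for deleting at most $e$ inherited entries. Its number of steps is thus $O(e)$ plus a constant times the weight of its visits. The visits of the sequential execution have total weight $O(T_1+e)$. It therefore suffices to match visits to distinct sequential visits of the same vertices, leaving weight $O(e)$ unmatched in each run.

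The initial run is a prefix of the sequential execution, so consider any other run. Call the start or finish of a live task an *event*. After its last event, or throughout if it has none, the run unblocks nothing. It visits each vertex at most once in this period, and we leave these visits unmatched.

Suppose that the run has an event, so its first task is live. Live tasks are never pruned, and a steal removes the task that the victim would have handled last. The events of the run are therefore consecutive events of the sequential execution, in the same order. Distinct runs have distinct events, so they correspond to disjoint intervals of the sequential execution.

Compare the run with its interval. At corresponding events the two paths agree. Let $D$ be the set of vertices that are blocked in the sequential execution but not in the run.

- At the start of a live task, both executions visit and block the same vertex. We match these visits, and $D$ does not grow.
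- At the finish of a live task, Lemma 1(c) shows that both remove from their blocked sets the vertices satisfying the same reachability condition. Again, $D$ does not grow.
- Between consecutive events, both handle the same sequence of dead children of a live task $P$. Let $X$ be the set of their last vertices, and let $R$ be the set of vertices reachable from $X$ by paths avoiding $P$. Nothing is unblocked in this period, and only vertices of $R$ are visited. None of the tasks involved is stolen, since the run has a later event.

In the last case, every vertex of $X$ is blocked at the end of the period. Indeed, its task was started or discarded, or it was blocked when $P$ was started and Lemma 1(a) applies. By closure, all of $R$ is then blocked. Each execution thus visits exactly those vertices of $R$ that it had not already blocked, once each. We can match all visits of the run except those to $D\cap R$, and $D$ becomes $D\setminus R$.

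Every unmatched visit between events permanently removes its vertex from $D$. These visits have total weight $O(e)$. ∎

### 5.2 Theoretical analysis

Give the initial task *rank* $0$. If a task of rank $r$ is started, give its $i$-th spawned child rank $r+i$. The vertices of a simple path have at most $e$ outgoing edges in total, and the loop has at most $e$ children. All ranks are therefore at most $2e$. Within a thread, ranks increase strictly from the oldest task of the deque to the held task.

**Theorem 3.** *Under random timing, on every input and for every $p\ge2$, a single search and the complete algorithm each perform expected work $O(T_1+pe^2)$ and take expected time $O(T_1/p+e^2)$.*

*Proof.* Let $r$ be the smallest rank among the tasks of a thread. The *potential* of the thread is $9^{-r}$ if its deque is nonempty, $9^{-r}/3$ if it only holds a task, and $0$ if it has no task. Let $\Phi$ be the sum over all threads.

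A thread's potential changes only when it steals, or when its task of smallest rank is stolen, started, or discarded. A steal replaces $9^{-r}$ by at most $9^{-r-1}+9^{-r}/3$, counting both threads. A start or discard replaces at least $9^{-r}/3$ by at most $9^{-r-1}$. In each case, $\Phi$ falls by at least half the potential of the thread that had the task. In particular, $\Phi$ never increases.

Divide the execution into *epochs*. An epoch ends as soon as it contains at least $p$ attempts and at least $Kpe$ steps, where $K$ is a sufficiently large constant, or when the execution ends. Consider the task of smallest rank of a thread at the beginning of an epoch.

- If the task is in the deque, it stays there throughout the epoch only if $p$ attempts miss this thread. The probability is at most $(1-1/(p-1))^p<1/2$.
- If the task is held, the thread starts or discards it within $O(e)$ of its own steps. The thread receives $Ke$ of the next $Kpe$ steps in expectation. By Chebyshev's inequality, it receives enough of them with probability at least $1/2$.

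Each epoch therefore multiplies $\Phi$ by at most $3/4$ in conditional expectation. Initially $\Phi\le1$, and $\Phi\ge9^{-2e}/3$ while a task remains. The probability of more than $k$ epochs is thus at most $3\cdot81^{e}(3/4)^k$, and the expected number of epochs is $O(e)$.

Epochs with at most $Kpe$ steps contribute $O(pe^2)$ steps in expectation. Every longer epoch has at most $p$ attempts and hence overlaps at most $2p$ runs. By Lemma 3, the longer epochs contain $O(T_1)$ steps in total and $O(pe)$ further steps each. The expected work is $O(T_1+pe^2)$, and division by $p$ gives the expected time. ∎

### 5.3 Summary

Whenever $T_1\ge pe^2$, the algorithm has expected work $O(T_1)$ and speedup $\Omega(p)$. Since each cycle needs its own visit, $c\ge pe^2$ is sufficient. This gives a guarantee of the kind suggested by the experiments of [6], and it is relative to the actual sequential time on each input. By Theorem 1 and Proposition 1, the additive term $e^2$ cannot be reduced.

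## 6 Arbitrary timing

The work bound of [6, Section 5.3] makes no assumption about the speeds of the threads. We now show that some assumption is necessary. In this section, failed attempts are not counted as work.

**Theorem 4.** *Consider arbitrary timing with $p\ge2$ threads.*

*(a) With recursive unblocking, the work on every input is $O\big(T_1+e\binom{2e+p-1}{p-1}\big)$.*

*(b) With any admissible rule, an adversary can force, with probability one, at least*
$$h\sum_{i=0}^{p-1}\binom{\lfloor h/2\rfloor}{i}$$
*visits on $G_h$. This holds both for the search from $v_0\to y_0$ and for the complete algorithm.*

*For fixed $p$, these bounds are $O(T_1+e^p)$ and $\Omega(e^p)$.*

*Proof.* (a) Let $r$ be the smallest rank among the tasks of a thread. Give the thread the *value* $2e-r+1$ if its deque is nonempty, $2e-r$ if it only holds a task, and $0$ if it has no task. Values lie in $\{0,\dots,2e\}$, and starts, discards, and finishes never increase them.

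A steal replaces the values $a$ of the victim and $0$ of the thief by two values that are at most $a-1$. The list of values in decreasing order thus decreases lexicographically with each steal. Just before a steal, this list contains a zero. There are $\binom{2e+p-1}{p-1}$ such lists, which bounds the number of steals. Lemma 3 completes the proof.

(b) Suppose that a thread $A$ holds $y_d$, where $d=\lfloor h/2\rfloor-m$, and has no vertex of $H_d$ blocked. Suppose also that all deques are empty and that $k$ idle threads are available. All other threads are suspended. We describe a schedule that leaves these $k+1$ threads idle after $F(k,m)$ traversals, each with more than $h$ visits.

If $k=0$ or $m=0$, let $A$ run alone until it is idle. It visits all of $H_d$, so $F(k,m)=1$.

Otherwise, let $A$ visit $y_d$. Let an available thread $B$ make attempts until it steals $y_{d+1}$, and then suspend $B$. Let $A$ visit $b_d$. Both threads now hold a task ending in $y_{d+1}$, neither has blocked a vertex of $H_{d+1}$, and all deques are empty. Apply the schedule recursively to $A$ and the remaining $k-1$ available threads. When those $k$ threads are idle, apply it to $B$ and all of them. This gives
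$$F(k,m)=F(k-1,m-1)+F(k,m-1),$$
whose solution is $F(k,m)=\sum_{i=0}^{k}\binom mi$. For the single search, take $k=p-1$ and $d=0$.

For the complete algorithm, let a second thread steal the starting edge $v_0\to y_0$ and suspend it. Let the first thread complete all the other searches, and then apply the same schedule. ∎

The graph $G_h$ has $c=O(e)$ cycles, so the bound $O(n+e+pce)$ would give $O(e^2)$ work for three threads. Theorem 4 gives $\Omega(e^3)$. With $p>h/2$ threads, it gives $2^{\Omega(n)}$. Restricting the search to a strongly connected component does not help, because $G_h$ is strongly connected.

The argument in [6] applies Johnson's bound on repeated visits to each thread. However, a thread replaces its blocked set whenever it steals. Repeated visits can therefore be bounded for each run, as in Lemma 3, but not for each thread.

## 7 Conclusions

We have established three results on copy-on-steal. First, under random timing and for $16\le p\le2^{e^{\Omega(1)}}$, the threads can turn a linear-time search into a quadratic-time one by repeatedly stealing each other's redundant work, even when copying is free. Second, this is the worst that can happen under random timing: the expected time on every input is $O(T_1/p+e^2)$, so sufficiently large inputs receive linear speedup. Third, under arbitrary timing the worst-case additional work is $\Theta(e^p)$ for fixed $p\ge2$.

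These are worst-case results in a model, and we have not measured the effect in an implementation. We leave open the lower bound with free copying outside the stated range of $p$, the effect of lock contention, and the temporal and hop-constrained variants.
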